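# SHARP ASYMPTOTIC RESIDUAL BOUNDS FOR A TIKHONOV-REGULARIZED PROXIMAL GRADIENT ALGORITHM WITH IRREGULAR RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial Mann-like algorithm of Tan and Cho imposes no bounded variation condition on its relaxation parameters $\beta_n$. We determine what this freedom costs in convex minimization. Let $T$ be the proximal gradient mapping and $x^*$ the minimal norm solution. If the Tikhonov parameters are $1/(n+1)$, the inertial steps are $o(1/n)$, and $\beta_n$ lies in an interval $[a,b]$ strictly inside the admissible range, then
$$\limsup_{n\to\infty}\frac{n\|x_n-Tx_n\|}{\sqrt{\log n}}\le\frac1{2\sqrt2}\Big(\frac1a-\frac1b\Big)\|x^*\|.$$
We construct one Lipschitz convex function on $\ell^2$ and one relaxation sequence for which, with zero inertia, equality holds and $x^*\ne0$. If $\beta_{n+1}-\beta_n=O(n^{-p})$ with $0\le p<1$, the sharp constant is multiplied by $\sqrt{1-p}$. For $p=1$ and zero inertia, the residual is $O(1/n)$.

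**Keywords.** Inertial Mann algorithm; Proximal gradient algorithm; Tikhonov regularization; Asymptotic regularity; Lower bound.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space. Let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $g:\mathcal H\to\mathbb R$ be convex with a $1/\eta$-Lipschitz gradient. Suppose that $f+g$ has a minimizer, and let $x^*$ be the one of least norm. For $\gamma\in(0,2\eta]$, the minimizers are the fixed points of $T=\operatorname{prox}_{\gamma f}(\mathrm{Id}-\gamma\nabla g)$. This paper concerns the residual $\|x_n-Tx_n\|$ of the algorithm
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=(1-\alpha_n)w_n,\\ x_{n+1}=(1-\beta_n)y_n+\beta_nTy_n,\quad n\ge1.\end{cases}\tag{1.1}$$

For $\theta_n=0$, the scheme goes back to Yao, Zhou and Liou [15]. Boţ, Csetnek and Meier [3] proved its strong convergence under conditions that include $\sum|\beta_{n+1}-\beta_n|<\infty$. Tan and Cho [13] added inertial steps of size $o(\alpha_n)$ and asked only that $\beta_n$ stay in an interval $[a,b]$. They point out the weaker hypotheses in [13, Remark 3.1(iii)], but give no rate.

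The known fast rates use regular parameters. For Halpern-type iterations, the rate $O(1/n)$ is due to Sabach and Shtern [12], and Lieder [10] found the tight constant in Hilbert spaces. Cheval, Kohlenbach and Leuştean [5, Proposition 4.10] obtained $O(1/n)$ for (1.1) with any nonexpansive $T$, zero inertia, $\alpha_n=2/n$ and constant relaxation. See Chen [4] for a recent unified treatment of anchored schemes. The rates of Cheval and Leuştean [6] allow variable relaxation, but depend on a Cauchy modulus of $\sum|\beta_{n+1}-\beta_n|$. None of these results says whether the rate $O(1/n)$ survives under the hypotheses of Tan and Cho.

We show that it does not, and we find the exact loss. Let $\{\alpha_n\}$ and $\{K_n\}$ satisfy the regularity conditions (H1) and (H2) below, let the inertial steps satisfy (C2) below, and suppose that $|\beta_{n+1}-\beta_n|\le K_n\alpha_n$. If $\{K_n\}$ is bounded, the residual is $O(\alpha_n)$. If $K_n\to\infty$, the residual is at most
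$$\Big(\frac1{2\sqrt2}\Big(\frac1a-\frac1b\Big)\|x^*\|+o(1)\Big)\alpha_n\sqrt{\log K_n},$$
and a single non-inertial run on $\ell^2$ attains this bound along a subsequence. The example involves no computational errors. The loss is caused entirely by the scalar parameter $\beta_n$, which modulates the pull $\alpha_n/\beta_n$ towards the origin on many time scales.

Logarithmic last-iterate losses are known for objective values in subgradient methods [8, 16]. Our upper bound borrows from Zamani and Glineur [16] the idea of comparing each iterate with a moving average of earlier ones. The example uses Rockafellar's construction of a convex function as a supremum of affine functions [11], and a path through orthonormal vectors as in Hundal [9].

Section 2 collects the assumptions and three lemmas. Section 3 proves the upper bound, and Section 4 constructs the example. Section 5 applies both results to concrete parameters, and Section 6 concludes.

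## 2. PRELIMINARIES

Write $t^+=\max\{t,0\}$ and $\bar\beta=2-\gamma/(2\eta)$. Throughout, we fix $0<a<b<\bar\beta$. Thus we exclude the endpoint $b=\bar\beta$ allowed in [13]. Set
$$\Delta=\frac12\Big(\frac1a-\frac1b\Big),\qquad\Omega=\frac{a+b}{b-a},$$
so that $\beta\in[a,b]$ if and only if $|1/\beta-\Delta\Omega|\le\Delta$. We also fix two sequences with the following properties:

(H1) $\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\alpha_n\to0$, and $C_\alpha:=\sup_n(1/\alpha_{n+1}-1/\alpha_n)<\infty$;

(H2) $\{K_n\}\subset[2,\infty)$ is nondecreasing and $\{K_n\alpha_n\}$ is nonincreasing.

For instance, (H1) holds for $\alpha_n=c(n+1)^{-p}$ with $c,p\in(0,1]$. Put $\lambda_n=\alpha_n\sqrt{\log K_n}$. Using (H2) and $\log(\alpha_n/\alpha_{n+1})\le C_\alpha\alpha_n$, we get
$$K_n=O(1/\alpha_n),\qquad\sum_n\alpha_n=\infty,\qquad\pi_n:=\prod_{k\le n}(1-\alpha_k)\le(\alpha_n/\alpha_1)^{1/C_\alpha}.\tag{2.1}$$

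**Lemma 2.1.** *The mapping $\mathrm{Id}-T$ is $\bar\beta/2$-inverse strongly monotone. Moreover, $F=\gamma(f+g)$ satisfies*
$$F(Ty)-F(x)\le\langle y-Ty,\,y-x\rangle,\qquad\forall x,y\in\mathcal H.\tag{2.2}$$

*Proof.* The first assertion holds because $T$ is $1/\bar\beta$-averaged for $\gamma<2\eta$ and nonexpansive for $\gamma=2\eta$; see [3, 7]. The second is standard (cf. [2]). Let $v=y-Ty$. Then $v-\gamma\nabla g(y)\in\gamma\partial f(Ty)$ and
$$g(x)\ge g(Ty)+\langle\nabla g(y),x-Ty\rangle-\|v\|^2/(2\eta).$$
Hence $F(x)\ge F(Ty)+\langle v,x-y\rangle+(1-\gamma/(2\eta))\|v\|^2$. ∎

The next result is stated in [13, Remark 4.1(ii)]. We include a short proof.

**Lemma 2.2.** *If $\beta_n\in[a,b]$ and $\|\theta_n(x_n-x_{n-1})\|=o(\alpha_n)$, then $x_n\to x^*$ and $y_n\to x^*$.*

*Proof.* Put $v_n=y_n-Ty_n$. Lemma 2.1 gives
$$\|x_{n+1}-x^*\|^2\le\|y_n-x^*\|^2-a(\bar\beta-b)\|v_n\|^2.$$
Also $y_n-x^*=(1-\alpha_n)(x_n-x^*)+\alpha_n(-x^*+o(1))$. Hence the iterates are bounded, and $\|x_{n+1}-x^*\|^2\le(1-\alpha_n)\|x_n-x^*\|^2+\alpha_nb_n$, where
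$$b_n=2\langle x^*,x^*-y_n\rangle-a(\bar\beta-b)\|v_n\|^2/\alpha_n+o(1).$$
Along any subsequence with $b_n\ge0$, we have $v_n\to0$. By demiclosedness [1], the weak cluster points of the corresponding $y_n$ are minimizers. Since $x^*$ has least norm, it follows that $\limsup b_n\le0$. Together with $\sum\alpha_n=\infty$, this gives $x_n\to x^*$ by Xu's lemma [14], and then $y_n\to x^*$. ∎

**Lemma 2.3.** *If $\varphi:\mathcal H\to\mathbb R$ is convex and $\varepsilon$-Lipschitz, then $\|\operatorname{prox}_{f+\varphi}y-\operatorname{prox}_fy\|\le\varepsilon$ for all $y$.*

*Proof.* By the sum rule, $\operatorname{prox}_{f+\varphi}y=\operatorname{prox}_f(y-u)$ for some subgradient $u$ of $\varphi$. ∎

## 3. AN UPPER BOUND FOR THE RESIDUAL

**Theorem 3.1.** *Assume (H1) and (H2). Let $\{x_n\}$ be generated by (1.1) from arbitrary $x_0,x_1$, and suppose that:*

(C1) *$\beta_n\in[a,b]$ and $\sum_n(|\beta_{n+1}-\beta_n|-CK_n\alpha_n)^+<\infty$ for some $C\ge0$;*

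(C2) *$\|\theta_n(x_n-x_{n-1})\|=o(\alpha_n\omega_n)$, where $\omega_n^2=\log K_n/\log(1/\alpha_n)$.*

*If $\{K_n\}$ is bounded, then $\|x_n-Tx_n\|=O(\alpha_n)$. If $K_n\to\infty$, then*
$$\limsup_{n\to\infty}\frac{\|x_n-Tx_n\|}{\alpha_n\sqrt{\log K_n}}\le\frac{\Delta}{\sqrt2}\|x^*\|.\tag{3.1}$$

*Proof.* Since $\{\omega_n\}$ is bounded, Lemma 2.2 applies. With $v_n=y_n-Ty_n$, we have
$$\|x_n-Tx_n\|=\|v_n\|+O(\alpha_n),\qquad y_{n+1}=y_n-\beta_n(v_n-d_n),\tag{3.2}$$
where
$$\beta_nd_n=-\alpha_{n+1}x_{n+1}+(1-\alpha_{n+1})\theta_{n+1}(x_{n+1}-x_n)=O(\alpha_n).\tag{3.3}$$
Lemma 2.1 gives $2\langle v_{n+1}-v_n,v_n-d_n\rangle\le-(\bar\beta/b)\|v_{n+1}-v_n\|^2$. With $2c_0=\bar\beta/b-1$, Young's inequality yields
$$\|v_{n+1}\|^2+c_0\|v_{n+1}-v_n\|^2\le\|v_n\|^2+\|d_n\|^2/c_0.\tag{3.4}$$

Let $\ell=\limsup\|v_n\|/\lambda_n$. Suppose that either $\ell=\infty$, or $\ell>0$ and $K_n\to\infty$. We show that $\ell\le\Delta\|x^*\|/\sqrt2$, which proves both assertions.

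**Step 1. Choice of a window.** Let $N$ run through a subsequence along which $\|v_N\|/\lambda_N\to\ell$. If $\ell=\infty$, use indices at which this ratio exceeds all its earlier values. Put $V=\|v_N\|$. Then $\alpha_N=o(V)$ and $\lambda_N=O(V)$.

Let $J=\lfloor1/(2C_\alpha\alpha_N)\rfloor$, so that $J\le N/2+O(1)$. Uniformly for $N-J\le k\le N$,
$$1\le\frac{\alpha_k}{\alpha_N}\le1+2C_\alpha\alpha_N(N-k)\le2,\qquad\|v_k\|\le(1+o(1))\frac{\alpha_k}{\alpha_N}V.\tag{3.5}$$
Summing (3.4) over the last $j$ steps and using (3.5), we obtain
$$v_{N-j}=v_N+o(V)\quad\text{for each fixed }j.\tag{3.6}$$

Let $u_k=\sum_{i=k}^{N-1}\beta_i$ and $L=u_{N-J}$, which is of order $1/\alpha_N$. For $u\in(u_{k+1},u_k]$, define
$$v(u)=v_k,\qquad d(u)=d_k,\qquad\Phi(u)=F(Ty_k)-F(Ty_N).$$
Set $v(0)=v_N$, $\Phi(0)=0$ and $Y(u)=\int_0^u(v-d)$. Then $Y(u_k)=y_k-y_N$, and $Y$ is $CV$-Lipschitz. Applying (2.2) with $y=y_k$ and $x=Ty_j$ gives
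$$\Phi(u)-\Phi(u')\le\langle v(u),Y(u)-Y(u')\rangle+CV^2,\qquad u,u'\in[0,L].\tag{3.7}$$
Here and below, $C$ is independent of $N$ and of the parameters $\mu,U$ introduced next.

**Step 2. An energy in logarithmic time.** Fix $\mu>2$ and $U\ge1$. A dot denotes the operator $-u\,d/du$. For a function $\varphi$ on $(0,L]$, consider the probability average
$$\bar\varphi(u)=(u/L)^\mu\varphi(L)+\mu u^\mu\int_u^L\varphi(t)t^{-\mu-1}dt,$$
which satisfies $\dot{\bar\varphi}=\mu(\varphi-\bar\varphi)$. Put $p=Y/u$, $q=\bar Y/u$ and $Q=\bar\Phi/u$. Then $\|q\|\le CV$, $\dot p=p-(v-d)$ and $\dot q=\mu p-(\mu-1)q$. Eliminating $p$, we find that almost everywhere
$$v-d=(1-1/\mu)q-(1-2/\mu)\dot q-\ddot q/\mu.\tag{3.8}$$
Use (3.7) once with $u'=0$ and once averaged over $u'$. This gives
$$\dot Q=\frac\Phi u+(\mu-1)\frac{\Phi-\bar\Phi}u\le\langle v,\dot q\rangle+\frac{C\mu V^2}u.$$
By (3.8), the energy $\mathcal E=Q-\frac{\mu-1}{2\mu}\|q\|^2+\frac1{2\mu}\|\dot q\|^2$ therefore satisfies
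$$\dot{\mathcal E}\le\langle d,\dot q\rangle-(1-2/\mu)\|\dot q\|^2+C\mu V^2/u.\tag{3.9}$$

At $u=L$, we have $q=\dot q=p=O(\alpha_N)$, and (3.7) gives $Q\le CV\|p\|+CV^2/L$. Thus $\mathcal E(L)\le o(V^2)$.

At $u=U$, (3.6) and dominated convergence give $q=\frac\mu{\mu-1}v_N+o(V)$. Averaging (3.7) with first argument $0$ gives $Q\ge\langle v_N,q\rangle-CV^2/U$. Hence
$$\int_U^L\dot{\mathcal E}\,\frac{du}u=\mathcal E(U)-\mathcal E(L)\ge\Big(\frac12-\frac CU-o(1)\Big)V^2.\tag{3.10}$$

**Step 3. The forcing term.** For $u\in(u_{k+1},u_k]$ with $u\ge1$, note that $N-k\le Cu$, and write
$$d(u)=-\alpha_N\big(m_1(u)+m_2(u)\big)y_N+r(u),\qquad m_1+m_2=1/\beta_k.$$
Here $m_1=1/\beta_k$ if $N-k\le1/(K_N\alpha_N)$, and $m_1=\Delta\Omega$ otherwise.

By (C1) and (3.5), the supremum and total variation of $m_1$ are bounded independently of $N$. Integration by parts gives
$$\int_U^Lm_1\langle\alpha_Ny_N,\dot q\rangle\frac{du}u=O(\alpha_NV)=o(V^2).$$

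Next, $|m_2|\le\Delta$, and $m_2$ vanishes unless $u\ge1/(CK_N\alpha_N)$. Thus
$$\int_U^Lm_2^2\,\frac{du}u\le\Delta^2(\log K_N+C).$$

Finally, (3.3), (3.5) and (C2) imply $\|r(u)\|\le C\alpha_N\min\{Vu,1\}+o(\alpha_N\omega_N)$. Consequently,
$$\int_U^L\|r\|^2\frac{du}u\le C\alpha_N^2\big(1+\log(V/\alpha_N)\big)+o(\lambda_N^2)=o(V^2).$$

Since $y_N\to x^*$, the norm of $r-\alpha_Nm_2y_N$ in $L^2([U,L],du/u)$ is at most $\Delta\|x^*\|\lambda_N+o(V)$. Complete the square in (3.9), integrate, and use (3.10). We obtain
$$\Big(\frac12-\frac{C\mu}U-o(1)\Big)V^2\le\frac\mu{4(\mu-2)}\Delta^2\|x^*\|^2\lambda_N^2.$$
Letting $N$, $U$ and $\mu$ tend to infinity, in this order, gives $\ell^2\le\Delta^2\|x^*\|^2/2$. ∎

**Remark 3.1.** (i) For $K_n=2/\alpha_n$, condition (C1) says only that $\beta_n\in[a,b]$, and (C2) is the inertial condition of [13].

(ii) For $K_n=2$, condition (C1) covers all sequences of bounded variation in $[a,b]$. It also covers some divergent ones, such as $\beta_n=\frac12+\frac14\sin\log n$ when $\alpha_n=1/(n+1)$.

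## 4. A PROBLEM ON WHICH THE BOUND IS ATTAINED

Call a finite or infinite sequence $\{\beta_n\}\subset[a,b]$ *admissible* if $|\beta_{n+1}-\beta_n|\le K_n\alpha_n$ throughout.

**Theorem 4.1.** *Assume (H1), (H2) and $K_n\to\infty$. Let $\mathcal H=\ell^2$, $g=0$, $\theta_n=0$ and $x_1=0$. There exist a Lipschitz convex function $f$, with minimal norm minimizer $x^*\ne0$, and an admissible sequence $\{\beta_n\}$ for which equality holds in (3.1).*

We first design a curve $\xi$ of subgradients in logarithmic time, driven by a scalar control $s$. Properties (ii) and (iii) below will become the subgradient inequalities at earlier and later points of the trajectory.

**Lemma 4.1.** *Let $0<\varepsilon<1/10$, and let $e_0,e_1,\dots$ be orthonormal. There exist $\sigma>0$, $r_0\in(0,1)$ and Lipschitz mappings $\xi:[0,\infty)\to\operatorname{span}\{e_j\}$ and $s:[0,\infty)\to[-1,1]$ such that, with $\zeta=\xi-se_0$:*

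(i) *$\xi=-r_0e_0$ and $s=0$ on $[0,2]$, each set $\xi([0,\tau])$ has finite-dimensional span, and $\|\xi(\tau)\|^2/\tau\to\Gamma\in[\frac12-2\varepsilon,\frac12]$;*

(ii) *$\langle\xi(r)-\xi(\tau),\zeta(r)\rangle\ge\sigma\min\{\|\xi(r)-\xi(\tau)\|,1\}$ for $r\le\tau$;*

(iii) *$\int_\tau^{\tau'}e^{-r}\big(\langle\xi(\tau)-\xi(r),\zeta(r)\rangle-\sigma\|\xi(\tau)-\xi(r)\|\big)dr\ge0$ for $\tau\le\tau'$;*

(iv) *$\langle\xi-\Omega e_0,\zeta\rangle\ge\sigma$, and $\int_0^\tau e^{-r}(\langle\zeta(r),e_0\rangle+\sigma)dr\le0$ for all $\tau$.*

*Proof.* We construct the curve on a half-line and shift the origin at the end. Put $D=320/\varepsilon$, and let $\kappa>0$ be small in terms of $\varepsilon$.

**Step 1. Construction.** Take a periodic trapezoidal wave $S$ that starts at $0$, rises to $1$, falls to $-1$ and returns to $0$. Give it slopes $\pm\kappa\sqrt\varepsilon/4$ and two plateaus of equal length, so long that the mean of $S^2$ is at least $1-\varepsilon$. Let $\Gamma$ be the mean of $S^2/2-\varepsilon$. The functions
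$$S_1(\tau)=\frac12\int_0^\tau S\ge0,\qquad S_2(\tau)=\int_0^\tau(S^2/2-\varepsilon-\Gamma)$$
are periodic.

Let $\chi$ be the unit-speed path through $e_1,e_2,\dots$ along quarter circles, with $\chi(0)=e_1$. Its points are orthogonal if their parameters differ by at least $\pi$. Otherwise their distance is at least one third of that difference. Indeed, points on adjacent arcs at angles $u,u'$ from the common vertex have inner product $\cos u\cos u'\le\cos\max\{u,u'\}$, and the other cases are immediate.

For a small $\nu>0$, chosen last, define on $[0,\infty)$
$$\dot\rho=\Gamma A^2,\quad A=\min\{1,\nu\rho\},\quad\dot\vartheta=A\sqrt{\varepsilon/(8\rho)},\quad\rho(0)=\tfrac19,\quad\vartheta(0)=0,$$
$$s=AS,\quad Z=AS_1,\quad R=\sqrt{\rho+A^2(S_2-S_1^2)},\quad\xi=Ze_0+R\chi(\vartheta).$$
Dots now denote $d/d\tau$, and the $O$-constants are independent of $\nu$ and $\tau$. Since $A^2\le A\le\nu\rho$ and $0\le\dot A\le\nu A$, we have
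$$R^2=\rho(1+O(\nu)),\qquad\dot R^2=O(\nu A^2),\qquad\dot Z=A(S/2+O(\nu)).$$
Moreover, $\|\xi\|^2=\rho+A^2S_2$ has derivative $A^2(S^2/2-\varepsilon+O(\nu))$. Hence
$$\|\dot\xi\|^2=A^2\Big(\frac{S^2}4+\frac\varepsilon8+O(\nu)\Big),\qquad-\langle\dot\xi,\zeta\rangle=A^2\Big(\frac{S^2}4+\frac\varepsilon2+O(\nu)\Big).$$
Put $m=\frac A2\sqrt{S^2+\varepsilon}$ and $m_0=m(0)=\nu\sqrt\varepsilon/18$, so that $m_0\le m\le1$. For small $\nu$, almost everywhere,
$$\|\dot\xi\|\le m,\qquad-\langle\dot\xi,\zeta\rangle\ge(1+\varepsilon/2)m^2,\qquad|\dot m|,|\dot s|\le\kappa m.\tag{4.1}$$
Eventually $A=1$, so $\|\xi(\tau)\|^2=\Gamma\tau+o(\tau)$.

On $[-\tau_1,0]$, where $\tau_1=\pi/(2m_0)$, set $s=0$, $m=m_0$ and
$$\xi=R\big(\cos(m_0\tau)e_1+\sin(m_0\tau)e_0\big),\qquad R=\sqrt{1/9+4m_0^2|\tau|}.$$
This is a continuous extension. For small $\nu$, it has $R\le1/2$ and satisfies (4.1). At the left endpoint, $\xi=-r_0e_0$ with $r_0\in[1/3,1/2]$.

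**Step 2. Proof of (iii).** Let $r=\tau+t$. For $u\in[\tau,r]$, (4.1) gives
$$e^{-\kappa t}\le m(u)/m(\tau)\le e^{\kappa t},\qquad\|\zeta(r)-\zeta(u)\|\le(1+\kappa)m(\tau)e^{\kappa t}(r-u).$$
Integrating $-\langle\dot\xi(u),\zeta(r)\rangle$, we get
$$\langle\xi(\tau)-\xi(r),\zeta(r)\rangle\ge m(\tau)^2t\big(\varepsilon/4+H(t)\big),$$
where
$$H(t)=\Big(1+\frac\varepsilon2\Big)e^{-2\kappa t}-\frac{1+\kappa}2te^{2\kappa t}-\frac\varepsilon4.$$
The function $H$ is decreasing, and $\int_0^\infty te^{-t}H(t)dt\to\varepsilon/4$ as $\kappa\to0$. Hence, for small $\kappa$, all partial integrals from $0$ are nonnegative. As $\|\xi(\tau)-\xi(r)\|\le t$, (iii) holds for $\sigma\le\varepsilon m_0^2/4$.

**Step 3. Proof of (ii).** Put $t=\tau-r$ and $I=\langle\xi(r)-\xi(\tau),\zeta(r)\rangle$. It suffices to prove $I\ge\sigma_1\min\{t,1\}$, where $\sigma_1=m_0^2/2$.

*Case 1: $r\ge0$ and $t\le D$.* For small $\kappa$,
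$$\begin{aligned}I&=-\int_r^\tau\langle\dot\xi,\zeta\rangle+\frac12\|\xi(\tau)-\xi(r)\|^2-\int_r^\tau(s-s(r))\langle\dot\xi,e_0\rangle\\&\ge m(r)^2t\,(e^{-2\kappa D}-\kappa De^{2\kappa D})\ge\sigma_1t.\end{aligned}$$

*Case 2: $r\ge0$, $t>D$ and $\vartheta(\tau)-\vartheta(r)\le\pi$.* Since $d\log\rho/d\vartheta=O(\sqrt\nu)$, both $\rho$ and $A$ change on $[r,\tau]$ by a factor $1+O(\sqrt\nu)$. Thus
$$\|\xi(\tau)-\xi(r)\|^2\ge\tfrac19R(r)R(\tau)(\vartheta(\tau)-\vartheta(r))^2\ge\varepsilon A(r)^2t^2/80.$$
It follows that
$$\begin{aligned}2I&=\|\xi(\tau)-\xi(r)\|^2-\|\xi(\tau)\|^2+\|\xi(r)\|^2+2s(r)(Z(\tau)-Z(r))\\&\ge A(r)^2t(\varepsilon t/80-3)\ge A(r)^2t\ge2\sigma_1t.\end{aligned}$$

*Case 3: $r\ge0$ and $\vartheta(\tau)-\vartheta(r)>\pi$.* By orthogonality and $A\le\nu\rho$,
$$I=R(r)^2+(Z(r)-Z(\tau))(Z(r)-s(r))=\rho(r)(1+O(\nu))\ge1/10.$$

*Case 4: $r<0$.* If $\tau\le0$, then $I\ge R(r)(R(r)-R(\tau))\ge2m_0^2t$. If $\tau>0$, the estimate already proved for $r=0$ gives
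$$\langle\xi(\tau),e_1\rangle\le\tfrac13-3\sigma_1\min\{\tau,1\},$$
whose right side is positive. Since $Z(\tau)\ge0$, we obtain
$$I\ge R(r)\big(R(r)-\tfrac13+3\sigma_1\min\{\tau,1\}\big)\ge2m_0^2|r|+\sigma_1\min\{\tau,1\}.$$

**Step 4. Completion.** On $[0,\infty)$,
$$\langle\xi-\Omega e_0,\zeta\rangle=R^2+(Z-\Omega)(Z-s)=\rho(1+O(\nu)).$$
On $[-\tau_1,0]$, this inner product is at least $1/9$.

Now extend $\xi$ and $s$ as constants to $[-\tau_1-\tau_0,-\tau_1]$, and move the origin to the new left endpoint. This preserves (ii), (iii) and the first part of (iv). The function $\langle\zeta,e_0\rangle$ is bounded independently of $\tau_0$, and it equals $-r_0$ on $[0,\tau_0]$. Hence the second part of (iv) holds when $\sigma\le1/6$ and $\tau_0\ge2$ is large. ∎

Next we insert this curve into a run of the algorithm. By rescaling $f$, we may take $T=\operatorname{prox}_f$. The *orbit* of $f$ is given by $y_1=0$ and
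$$y_{n+1}=(1-\alpha_{n+1})(y_n-\beta_nv_n),\tag{4.2}$$
where $v_n$ is the unique vector with $v_n\in\partial f(y_n-v_n)$. Since $b<2$, each step is a $(1-\alpha_{n+1})$-contraction. By Lemma 2.3, adding a convex $\varepsilon$-Lipschitz function to $f$ changes $y_n$ and $v_n$ by at most $3n\varepsilon$.

Call $(f,c)$ a *stage* if $f\ge0$ is Lipschitz and convex, $f$ vanishes near $c\ne0$, and $f=f\circ P_E$ for a finite-dimensional subspace $E\ni c$ of $\ell^2$.

**Lemma 4.2.** *Assume (H1), (H2) and $K_n\to\infty$. Let $(f,c)$ be a stage, let $\beta_1,\dots,\beta_j$ be admissible, and let $0<\varepsilon<1/10$. There exist a convex $\varepsilon$-Lipschitz function $\varphi\ge0$, a stage $(f+\varphi,c')$ and an admissible continuation $\beta_1,\dots,\beta_M$, with $M>j$, such that the orbit of $f+\varphi$ satisfies*
$$\|c'-c\|\le\varepsilon,\qquad\|y_M-c\|\le\varepsilon,\qquad\|v_M\|\ge\sqrt{1/2-3\varepsilon}\;\Delta\|c\|\lambda_M.$$

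*Proof.* Apply Lemma 4.1 with $e_0=c/\|c\|$ and $e_1,e_2,\dots\perp E$. Define
$$\beta(s)=\frac1{\Delta(\Omega-s)}\in[a,b]\quad(|s|\le1),\qquad\psi(x)=\frac\varepsilon2\langle c-x,e_0\rangle^+.$$

**Step 1. Waiting near $c$.** As $\sum K_n\alpha_n=\infty$, we can continue the sequence admissibly so that it eventually equals $\beta^0:=\beta(-r_0)$. Let $\{\bar y_n\}\subset E$ be the resulting orbit of $f+\psi$. The minimal norm minimizer of $f+\psi$ is $c$, so $\bar y_n\to c$.

Put $\delta_n=\langle c-\bar y_n,e_0\rangle$. For large $n$, the residual is $\bar v_n=-\delta_n^+e_0$. Hence the component of $\bar y_n$ orthogonal to $e_0$ is $O(\pi_n)$, and $p_n=\delta_n/\alpha_n$ satisfies
$$p_{n+1}=p_n-\beta^0p_n^++\|c\|+O(|\delta_n|).$$
Let $p^*=\|c\|/\beta^0$. The mapping $p\mapsto p-\beta^0p^++\|c\|$ reduces the distance to $p^*$ by at least $(1-|1-\beta^0|)\min\{|p-p^*|,p^*\}$. Since $\delta_n\to0$, we get $p_n\to p^*$. Then $p_{n+1}-p^*=(1-\beta^0)(p_n-p^*)+O(\alpha_n)$, which gives
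$$\delta_n=p^*\alpha_n+O(\alpha_n^2).$$
Fix $n_0>j$ so large that, for $n\ge n_0$, we have $\beta_n=\beta^0$, $0<\delta_n\le\varepsilon/2$, and $f$ vanishes at $\bar z_n:=\bar y_n+\delta_ne_0$.

**Step 2. A reference trajectory.** Let $N$ be large. From now on, the $O$-constants are independent of $N$. Put
$$\Theta=\log K_N,\quad h=\Delta\|c\|\alpha_N,\quad\delta=\min_{n_0\le n\le N}\delta_n=h(\Omega+r_0)+O(\alpha_N^2).$$
By (2.1), $\alpha_N$ and $\pi_N$ decay faster than every power of $1/\Theta$. We redefine $\beta_n$ for $n\ge N$ and prescribe vectors $\hat v_n$ as follows. The sequence $\hat y_n$ is then given by (4.2) with $\hat y_N=\bar z_N$, and we write $\hat z_n=\hat y_n-\hat v_n$.

For $N\le n\le N_0:=N+\lceil\alpha_N^{-1}\Theta^{-4}\rceil$, take $\hat v_n=-\delta e_0$ and let $\beta_n$ increase linearly from $\beta^0$ to $\beta(0)$. Here $\beta_n\delta\ge\alpha_N\|c\|-O(\alpha_N^2)$. Induction in (4.2) gives
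$$-C\alpha_N^2(n-N)\le\langle\hat y_n-c,e_0\rangle\le C\alpha_N(n-N).$$
Therefore
$$0<\langle\hat z_n-c,e_0\rangle=O(\Theta^{-4}),\qquad N\le n\le N_0.\tag{4.3}$$

Next, put $L=\alpha_N^{-1}\Theta^{-3}$, $\tau(t)=-\log(1-t/L)$ and
$$G(t)=-\delta e_0+h\big(\xi(\tau(t))+r_0e_0\big)=h\big(\xi(\tau(t))-\Omega e_0+O(\alpha_N)\big).$$
Starting from $t_{N_0}=0$, take
$$\hat v_n=G(t_n),\qquad\beta_n=\beta\big(s(\tau(t_n))\big),\qquad t_{n+1}=t_n+\beta_n.$$
Let $M$ be the first index with $L-t_M\le\Theta^3/(K_N\alpha_N)$, and stop at $M+1$. Since $K_N\alpha_N=O(1)$, this threshold tends to infinity. Thus
$$\tau(t_M)=\Theta-6\log\Theta+o(1),\qquad\tau(t_{n+1})-\tau(t_n)=O(K_N\alpha_N\Theta^{-3})=O(\Theta^{-3}).$$
Also $M-N=O(L)$, so $\alpha_n=\alpha_N(1+O(\Theta^{-3}))$ on $[N,M+1]$. All the new increments of $\beta_n$ are $o(K_N\alpha_N)$. The sequence is therefore admissible for large $N$.

Throughout this range, $\|\xi\|=O(\sqrt\Theta)$ and $\|\hat y_n-c\|=O(\pi_N+L\alpha_N\sqrt\Theta)=O(\Theta^{-2})$. Hence
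$$\hat y_{n+1}-\hat y_n=-\beta_n\hat v_n-\alpha_Nc+O(h\Theta^{-2}).$$
For $n\ge N_0$, we have $\alpha_Nc/\beta_n=h(\Omega-s(\tau(t_n)))e_0$ and $\hat v_{n+1}-\hat v_n=O(h\Theta^{-3})$. The piecewise affine curve with $z(t_n)=\hat z_n$ consequently satisfies
$$z'(t)=-h\big(\zeta(\tau(t))+O(\Theta^{-2})\big)\quad\text{a.e. on }[0,t_{M+1}].\tag{4.4}$$

**Step 3. A convex function with these subgradients.** Define
$$\phi(t)=\int_0^t\langle G,z'\rangle,\qquad\ell_t(x)=\phi(t)+\langle G(t),x-z(t)\rangle,\qquad B=\max_{0\le t\le t_{M+1}}\ell_t.$$
The function $B$ is convex and $O(h\sqrt\Theta)$-Lipschitz. For large $N$ and all $t,t'\in[0,t_{M+1}]$,
$$\phi(t')-\ell_t(z(t'))=\int_t^{t'}\langle G(u)-G(t),z'(u)\rangle du\ge0.$$
For $t'>t$, this follows from (4.4) and Lemma 4.1(iii), with $r=\tau(u)$ and $du=Le^{-r}dr$. For $t'<t$, it follows from Lemma 4.1(ii), whose margin absorbs the error in (4.4) because $\sqrt\Theta\,\Theta^{-2}\to0$. Thus
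$$B(z(t))=\phi(t),\qquad G(t)\in\partial B(z(t)).$$
By Lemma 4.1(iv), (4.3) and (4.4), $\phi$ is strictly decreasing and $\langle z(t)-c,e_0\rangle>0$.

We also need subgradients at the earlier points. Let $k$ be the first index with $\tau(t_k)\ge1$. Then $\hat z_k\in E$, $G(t_k)=-\delta e_0$, and $\langle\hat z_k-c,e_0\rangle$ is at least a positive multiple of $\Theta^{-3}$.

Let $x$ be one of the points $\bar z_n$, $n_0\le n<N$, or $\hat z_n$, $N\le n\le N_0$. Then $x\in E$ and $\langle x-\hat z_k,e_0\rangle<0$. On $E$, each $\ell_t$ depends only on the $e_0$-coordinate. Its slope is at least $-\delta$, by Lemma 4.1(ii) with $r=0$. Since $\ell_t(\hat z_k)\le\ell_{t_k}(\hat z_k)$, we get $\ell_t(x)\le\ell_{t_k}(x)$. Hence
$$-\delta e_0\in\partial B(x),\qquad B(x)\ge\phi(t_k)\ge\phi(t_M).$$

**Step 4. The true orbit.** Set
$$\varphi=\psi+(B-\phi(t_M))^+,\qquad c'=\hat z_{M+1}.$$
For large $N$, the function $\varphi$ is $\varepsilon$-Lipschitz, $f$ vanishes near every $\hat z_n$, and $\varphi$ vanishes near $c'$. Only finitely many new directions have been used, so $(f+\varphi,c')$ is a stage.

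Step 3 gives $\hat v_n\in\partial(f+\varphi)(\hat z_n)$ for $N\le n\le M$. It also gives $\bar v_n\in\partial(f+\varphi)(\bar z_n)$ for $n_0\le n<N$, because $-(\delta_n-\delta)e_0\in\partial\psi(\bar z_n)$. Thus both reference pieces obey the iteration for $f+\varphi$.

The true orbit satisfies $\|y_{n_0}-\bar y_{n_0}\|=O(h\sqrt\Theta)$. By contractivity,
$$\|y_M-\hat y_M\|\le\|y_N-\bar y_N\|+\delta_N=O(h\sqrt\Theta\,\pi_N)+\delta_N=O(\alpha_N).$$
Hence $y_M\to c$ and $c'\to c$ as $N\to\infty$, while
$$\|v_M\|=\|G(t_M)\|+O(\alpha_N)=(1+o(1))h\sqrt{\Gamma\Theta}.$$
Finally, $K_N\le K_M\le K_N\alpha_N/\alpha_M$, so $\lambda_M/\lambda_N\to1$. A sufficiently large $N$ gives all the assertions. ∎

*Proof of Theorem 4.1.* Start with $f_0=0$, a unit vector $c_0$ and $\beta_1=a$. Apply Lemma 4.2 repeatedly with parameters $\varepsilon_i$, $i\ge1$. We obtain stages $(f_i,c_i)$ with $f_i=f_{i-1}+\varphi_i$, indices $M_i$, and one infinite admissible sequence. Choose the $\varepsilon_i$ successively so small that
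$$\sum_i\varepsilon_i<\frac1{10},\qquad3M_i\sum_{k>i}\varepsilon_k\le\alpha_{M_i}.$$
Then $c_i\to c_\infty\ne0$. Since $\varphi_i(c_i)=0$, the series $f=\sum_i\varphi_i$ defines a nonnegative Lipschitz convex function. For $k\ge i$, we have $0\le f_i(c_k)\le f_k(c_k)=0$. Therefore $f(c_\infty)=0$.

At index $M_i$, the orbit and residual of $f$ differ from those of $f_i$ by at most $\alpha_{M_i}$. Thus $y_{M_i}\to c_\infty$, and Lemma 2.2 shows that $x^*=c_\infty$. Moreover,
$$\liminf_{i\to\infty}\|v_{M_i}\|/\lambda_{M_i}\ge\Delta\|x^*\|/\sqrt2.$$
Together with (3.2) and Theorem 3.1, this proves equality. ∎

**Remark 4.1.** (i) Nonsmoothness is not essential. The mapping $\mathrm{Id}-\operatorname{prox}_f$ is the $1$-Lipschitz gradient of the Moreau envelope of $f$. The same run is therefore a Tikhonov-regularized gradient method for a smooth convex function, with step sizes $\beta_n$.

(ii) Let $\alpha_n=1/(n+1)$, and let $\{x_n'\}$ be another run with the same $f$ and $\beta_n$. Then
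$$(n+1)\|x'_{n+1}-x_{n+1}\|\le n\|x'_n-x_n\|+n\|\theta_n(x'_n-x'_{n-1})\|.$$
Hence equality in (3.1) persists from every starting pair and for all inertial steps with $\sum n\|\theta_n(x'_n-x'_{n-1})\|<\infty$.

## 5. APPLICATIONS

**5.1. The parameters of Tan and Cho.** Taking $K_n=2(n+1)^{1-p}$ in Theorems 3.1 and 4.1 gives the following result. For $p=0$, it imposes no restriction on the variation of $\beta_n$.

**Corollary 5.1.** *Let $\alpha_n=1/(n+1)$ and $\|\theta_n(x_n-x_{n-1})\|=o(1/n)$. If $\beta_n\in[a,b]$ and $\beta_{n+1}-\beta_n=O(n^{-p})$ for some $p\in[0,1)$, then*
$$\limsup_{n\to\infty}\frac{n\|x_n-Tx_n\|}{\sqrt{\log n}}\le\sqrt{\frac{1-p}8}\,\Big(\frac1a-\frac1b\Big)\|x^*\|.$$
*For each such $p$, equality holds for some run on $\ell^2$ with $x^*\ne0$.*

The settings of [13, Examples 5.1 and 5.3] have constant relaxation, $\alpha_n$ proportional to $1/(n+1)$, and inertial steps $O(1/n^2)$. For them, Theorem 3.1 with $K_n=2$ gives the rate $O(1/n)$.

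**5.2. The threshold for the rate $O(\alpha_n)$.** Taking $K_n=2\alpha_1\delta_n/(\delta_1\alpha_n)$ in the two theorems gives an exact threshold.

**Corollary 5.2.** *Assume (H1) and $\theta_n=0$. Let $\{\delta_n\}$ be positive and nonincreasing, with $\{\delta_n/\alpha_n\}$ nondecreasing. The following are equivalent:*

(i) *$\|x_n-Tx_n\|=O(\alpha_n)$ for every problem of Section 1 and every $\{\beta_n\}\subset[a,b]$ with $\beta_{n+1}-\beta_n=O(\delta_n)$;*

(ii) *$\delta_n=O(\alpha_n)$.*

**Remark 5.1.** Quadratic test problems do not reveal the loss. Let $f=0$, $g$ be quadratic, $\alpha_n=1/(n+1)$ and $\theta_n=0$. With $H=\gamma\nabla^2g$, the vectors $q_n=(n+1)v_n$ satisfy
$$q_{n+1}=(\mathrm{Id}-\beta_nH)q_n-Hx^*.$$
On the spectrum of $H$, we have $|1-\beta_nt|\le1-ct$ with $c=\min\{a,\bar\beta-b\}$. The spectral theorem gives $\|q_n\|\le\|q_1\|+\|x^*\|/c$ for every $\{\beta_n\}\subset[a,b]$.

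## 6. FINAL REMARKS

For convex minimization with regular Tikhonov parameters, we determined the exact asymptotic cost of irregular relaxation in (1.1). In particular, the strong convergence theorem of Tan and Cho cannot be supplemented by an $O(1/n)$ residual bound under its hypotheses, even for $\alpha_n=1/(n+1)$. The sharp order for that choice is $\sqrt{\log n}/n$. Our results are asymptotic and require $b<\bar\beta$. The upper bound uses the objective function through (2.2) and is not asserted for general nonexpansive mappings. The example is infinite-dimensional.
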